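# The Complexity of Govindan and Wilson's Forward Induction in Two-Player Extensive-Form Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Govindan and Wilson (2009) define forward induction through Reny's (1992) weakly sequentially rational equilibrium (WSRE): where possible, beliefs must be confined to strategies that are optimal in some WSRE with the given outcome. A WSRE can be computed by path following. With two players the problem lies in PPAD, as it does for sequential, perfect and proper equilibria. Forward induction, however, refers to all WSREs with an outcome that is itself unknown. This paper determines the resulting computational cost. We first show that every finite extensive-form game with perfect recall has a forward induction outcome, with no genericity assumption. We then prove that, for two players, computing an exact forward induction outcome belongs to $\mathrm{PPAD}^{\mathrm{NP}}$ and is complete for this class under randomized reductions. Unless the polynomial hierarchy collapses, the problem therefore does not reduce to computing a two-player Nash equilibrium or to any other total NP search problem. The hardness survives inverse-polynomial changes in the payoffs and in the output. Deciding whether a given outcome of a two-player game satisfies forward induction is complete for $\mathrm P^{\mathrm{NP}}_{\parallel}$, again under randomized reductions.

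## 1 Introduction

The sequential equilibrium of Kreps and Wilson [17] leaves a player almost free to interpret a deviation as she likes. Forward induction, as advocated by Kohlberg and Mertens [15] and Cho and Kreps [5], asks her to read it as purposeful whenever she can. Govindan and Wilson [13] base a general definition on the weakly sequentially rational equilibrium (WSRE) of Reny [21]. They call a strategy relevant for an outcome if it is optimal in some WSRE with that outcome, and they require beliefs to concentrate on relevant strategies. For generic two-player games, they prove that this requirement follows from backward induction and invariance.

Cao and Dang [3] motivate their study of WSRE in part by its role in this definition. They characterize WSRE by local conditions and construct smooth paths that end at one. Forward induction needs more. The permitted beliefs depend on the whole set of WSREs with a given outcome, and the outcome in turn depends on the beliefs. The existence results known to us use generic payoffs, for which stable outcomes are available [13, 15]. Man [18] proves existence of a variant, also for generic games. The sequentially stable outcomes of Dilmé [8] exist in all finite games and satisfy a different version of forward induction. It is natural to ask whether Govindan and Wilson's outcomes always exist and whether path following can find them.

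Earlier work on refinements suggests that it can. In two-player extensive-form games, computing a quasi-perfect equilibrium (Miltersen and Sørensen [19]), a perfect equilibrium (Farina and Gatti [10]) or a normal-form proper equilibrium (Zhang et al. [27]) lies in PPAD, the class of path-following problems introduced by Papadimitriou [20]. The known hardness results beyond PPAD concern other tasks. These include finding equilibria with prescribed properties [11], recognizing refinements [14], finding the end of one particular homotopy path [12], and finding proper equilibria when strategy sets are arbitrary polytopes [27].

We show that forward induction behaves differently. For finite games with perfect recall, our results are as follows.

1. A forward induction outcome exists for any number of players and any payoffs (Theorem 1).
2. With two players, an exact forward induction outcome can be computed by path following with an NP oracle. That is, the problem lies in $\mathrm{PPAD}^{\mathrm{NP}}$ (Theorem 3).
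3. The two-player problem is $\mathrm{PPAD}^{\mathrm{NP}}$-hard under randomized reductions, even if the algorithm may change the payoffs and err in the output by an inverse-polynomial amount (Theorem 4). It is not in PPAD unless the polynomial hierarchy collapses (Corollary 1).
4. Recognizing forward induction outcomes of two-player games is complete, under randomized reductions, for the class $\mathrm P^{\mathrm{NP}}_{\parallel}$ of problems decidable with one round of NP queries (Theorem 5).

The first two results use trembles whose sizes depend on how close a strategy is to being relevant. The last two use a game in which the relevant deviations spell out the unique solution of a formula, so that forward induction hands that solution to the opponent. Several supporting tools are borrowed. They are the lexicographic beliefs of Blume et al. [1], the sequence form of von Stengel [24], the isolation lemma of Valiant and Vazirani [25], and the simulation of Brouwer maps by sampling and logical gates [4, 6, 7, 22].

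Section 2 gives the definitions and proves existence. Section 3 characterizes relevant strategies in two-player games, and Section 4 works through an example. Section 5 presents the path-following method, Section 6 proves the hardness and recognition results, and Section 7 concludes.

## 2 Existence of Forward Induction Outcomes through Outcome-Dependent Trembles

### 2.1 Preliminaries

All games $\Gamma$ are finite extensive-form games with perfect recall. Chance uses each of its actions with a fixed positive probability. Player $i$ has pure strategy set $S_i$ and payoff function $u_i$. The pure profiles reaching an information set $I$ of player $i$ form a product $S_i(I)\times S_{-i}(I)$, where $-i$ includes chance. Members of these two sets are said to *allow* $I$. The *outcome* $P_\sigma$ of a mixed profile $\sigma$ is its distribution over terminal histories. Distances are taken in the maximum norm.

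An *assessment* $(\sigma,\mu)$ consists of a mixed profile and a belief $\mu(\cdot|I)$ on $S_{-i}(I)$ for each information set $I$ of each player $i$. A totally mixed profile $\sigma$ determines beliefs $\mu(\sigma)$ by conditioning. An assessment is *consistent* if it is the limit of assessments $(\sigma^k,\mu(\sigma^k))$ with $\sigma^k$ totally mixed. A pure strategy $s\in S_i$ is a *sequential best reply* to $\mu$ if, at every information set $I$ of $i$ that it allows, it maximizes the expected payoff against $\mu(\cdot|I)$ over $S_i(I)$.

**Definition 1 (WSRE, Reny [21]).** A consistent assessment $(\sigma,\mu)$ is a WSRE if every pure strategy in the support of each $\sigma_i$ is a sequential best reply to $\mu$.

We keep beliefs on strategies, as in [13]. By Kuhn's theorem, the resulting outcomes are those of the behavioral formulation in [3, 21].

**Definition 2 (Forward Induction, Govindan and Wilson [13]).** A pure strategy is *relevant* for an outcome $P$ if it is a sequential best reply in some WSRE with outcome $P$. All strategies of chance count as relevant. An information set is *relevant* if some profile of relevant strategies reaches it. The outcome $P$ *satisfies forward induction* if it is the outcome of a WSRE whose belief at every relevant information set is supported on profiles of relevant strategies.

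We use one standard consequence of perfect recall.

**(BR)** If $s$ is a best reply to $\sigma_{-i}$, $s$ allows $I$, and $\sigma_{-i}(S_{-i}(I))>0$, then $s$ is optimal in $S_i(I)$ against the conditional distribution of $\sigma_{-i}$ on $S_{-i}(I)$.

Indeed, a better continuation could otherwise be substituted into $s$ from $I$ onward.

### 2.2 Existence

**Lemma 1.** For each pure strategy $s$, the set $\mathcal P_s$ of outcomes for which $s$ is relevant is compact.

*Proof.* The consistent assessments form a compact set. Being a sequential best reply is a closed condition on $\mu$. A strategy in the support of a limit profile is in the support of all profiles far enough along the sequence. Hence the WSREs at which $s$ is a sequential best reply form a compact set, and $\mathcal P_s$ is its continuous image. ∎

**Theorem 1.** Every finite extensive-form game with perfect recall has an outcome that satisfies forward induction.

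*Proof.* Let $d_s(\sigma)=\min\{1,\operatorname{dist}(P_\sigma,\mathcal P_s)\}$, with $d_s=1$ if $\mathcal P_s$ is empty. For $k>\max_i|S_i|$, put
$$\eta^k_s(\sigma)=k^{-1}e^{-k\,d_s(\sigma)} .$$
Let each player respond to $\sigma$ by placing probability $\eta^k_s(\sigma)$ on each of his strategies $s$ and distributing the remainder over his best replies. Since $\eta^k_s$ is continuous, Kakutani's theorem gives a fixed point $\sigma^k$. Thus $\sigma_i^k(s)\ge\eta^k_s(\sigma^k)>0$, with equality unless $s$ is a best reply to $\sigma^k_{-i}$.

Pass to a subsequence along which $(\sigma^k,\mu(\sigma^k))$ converges to some $(\sigma,\mu)$ and each set $B_i$ of pure best replies is constant. Then $\sigma_i$ is supported on $B_i$. By (BR), every member of $B_i$ is a sequential best reply to $\mu$. So $(\sigma,\mu)$ is a WSRE, and the members of $B_i$ are relevant for $P=P_\sigma$.

If $s$ is relevant for $P$, then $d_s(\sigma^k)\to0$, so $\sigma_i^k(s)\ge e^{-o(k)}$. If $s$ is not relevant, then $s\notin B_i$, and $d_s(\sigma)>0$ by Lemma 1. Hence $\sigma_i^k(s)\le e^{-c_0k}$ for some $c_0>0$ and all large $k$.

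At a relevant information set $I$ we therefore have $\sigma^k_{-i}(S_{-i}(I))\ge e^{-o(k)}$, while every profile containing an irrelevant strategy has probability at most $e^{-c_0k}$. Such profiles receive probability zero under $\mu(\cdot|I)$. ∎

Making trembles onto relevant strategies dominate is the forward induction argument of Kohlberg and Mertens [15]. Letting the trembles depend on the outcome removes the need for a stable outcome.

## 3 A Characterization of Relevant Strategies through Local Sequential Rationality

From now on there are two players, and $j$ denotes the opponent of $i$. The game is given by its tree, with rational payoffs and chance probabilities. Its encoding length is $|\Gamma|$.

We use the sequence form [24]. The set $Q_i$ of *sequences* of player $i$ consists of the empty sequence and the pairs $(I,a)$ with $a$ an action at $I$. Put $M=|Q_1|+|Q_2|$. The *plan* $x_i\in[0,1]^{Q_i}$ of a mixed strategy records the probability that it allows $I$ and chooses $a$, and it equals one at the empty sequence. Plans form a polytope $X_i$ with a description of polynomial size. Its vertices are the 0–1 plans of pure strategies. Relevance depends only on the plan, so we identify a pure strategy with its *pure plan*.

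Put $X=X_1\times X_2$. For a history $h$, let $q_i(h)$ be the last sequence of $i$ along $h$, and let $c(h)$ be the product of the chance probabilities along $h$. The outcome of $x\in X$ is
$$P_x(z)=c(z)\,x_1(q_1(z))\,x_2(q_2(z)).$$
A plan $x_j$ *allows* an information set $I$ of $i$ if $x_j(q_j(h))>0$ for some $h\in I$.

A *list* for player $j$ consists of mixed strategies $\nu^0_j,\dots,\nu^M_j$, with plans $x_j^0,\dots,x_j^M$, such that every information set $I$ of $i$ is allowed by one of them. Let $l(I)$ be the first index that allows $I$. A pair of lists *generates* the assessment $(\nu^0,\mu)$ in which $\mu(\cdot|I)$ is obtained by conditioning $\nu_j^{l(I)}$ and chance on $S_{-i}(I)$. The next lemma is the lexicographic representation of beliefs [1].

**Lemma 2.** An assessment is consistent if and only if a pair of lists generates it.

*Proof.* Given lists, take $\sigma_j^k$ proportional to $\sum_l k^{-l}\nu_j^l$ plus $k^{-M-1}$ times the uniform distribution. These profiles and their beliefs converge to the generated assessment.

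Conversely, take a sequence witnessing consistency, and pass to a subsequence along which all ratios $\sigma_j^k(s)/\sigma_j^k(s')$ converge in $[0,\infty]$. Group together the strategies whose ratios have finite positive limits, and order the groups from most to least likely. On each group, take the limiting conditional distribution. The first distribution is $\sigma_j$, and the belief at $I$ comes from the first one that allows $I$. Discard each later distribution that is first for no information set. At most $M+1$ remain, and we pad by repetition. ∎

Given lists, define values for player $i$ by backward recursion:
$$v^l(I,a)=\sum_{z:\,q_i(z)=(I,a)}c(z)\,u_i(z)\,x_j^l(q_j(z))+\sum_{J}v^l(J),\qquad v^l(I)=\max_a v^l(I,a). \tag{1}$$
Here $J$ ranges over the information sets of $i$ whose last own sequence is $(I,a)$. The following local test is a sequence-form version of Theorem 1 of Cao and Dang [3], with the values replacing their extra strategy profile.

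**Lemma 3.** A pure plan $s$ is a sequential best reply to the generated beliefs if and only if
$$v^{l(I)}(I,a)=v^{l(I)}(I) \tag{2}$$
whenever $s(I,a)=1$. Hence the generated assessment is a WSRE if and only if, for both players, (2) holds whenever $x_i^0(I,a)>0$.

*Proof.* Up to a positive factor, $v^{l(I)}(I)$ is the best conditional payoff at $I$, and $v^{l(I)}(I,a)$ is the best conditional payoff after choosing $a$. So (2) is necessary.

Conversely, let $s$ satisfy (2) and allow $I$, and put $l=l(I)$. Let $J$ be $I$ or a later information set of $i$ allowed by $s$. Every plan of $j$ that allows $J$ also allows $I$. Thus $l(J)=l$ if $x_j^l$ allows $J$. If it does not, all the values $v^l(J,a)$ vanish. In both cases $s$ chooses an action maximizing $v^l(J,\cdot)$. By backward induction, $s$ attains $v^l(I)$. ∎

For a pure plan $s$, let
$$K_s=\{x\in X:\ s\text{ is relevant for }P_x\}.$$
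This set is compact by Lemma 1.

**Theorem 2.** There is a polynomial-time algorithm that maps a two-player game $\Gamma$, a pure plan $s$ and a string $\pi$ of length $\operatorname{poly}(|\Gamma|)$ to a system $\Pi(s,\pi)$ of weak linear inequalities in $x$ and auxiliary variables, such that
$$K_s=\bigcup_\pi\{x:\ x\text{ extends to a solution of }\Pi(s,\pi)\}.$$

*Proof.* We have $P_x=P_{x'}$ if and only if, for each terminal history $z$, either $P_x(z)=P_{x'}(z)=0$ or $x_i(q_i(z))=x_i'(q_i(z))$ for both $i$. This is because an outcome determines the behavioral probabilities along every history of positive probability.

Take as variables $x$, the plans $x_i^l$, and the values in (1). By Lemmas 2 and 3, $x\in K_s$ if and only if the other variables can be chosen so that:

- $x\in X$, and the $x_i^l$ are the plans of a pair of lists;
- (1) holds, and (2) holds on the supports of $x^0_1$, $x_2^0$ and $s$;
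- $P_{x^0}=P_x$.

These conditions depend only on the signs of polynomially many affine forms in the variables, and they can be checked from the signs in polynomial time. Let $\pi$ be a sign vector. It defines a cell by linear equations and strict linear inequalities, and linear programming decides whether the cell is empty.

If the cell is nonempty and satisfies the conditions, obtain $\Pi(s,\pi)$ by making the strict inequalities weak. Otherwise let $\Pi(s,\pi)$ be infeasible. The projections of the accepted cells have union $K_s$. Each weak system describes the closure of its cell, and $K_s$ is closed, so the projections of the weak systems have the same union. ∎

## 4 An Illustrative Example

**Example 1.** Chance draws one of four equally likely rounds. Without observing it, player 1 chooses Out, $w$ or $\neg w$. Out ends the game with zero payoffs. In round 1, either other action pays him $1/2$. In the remaining rounds, player 2 is told the round and guesses whether he chose $w$ or $\neg w$. Payoffs not shown are zero.

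| Round | She correctly guesses $w$ | She correctly guesses $\neg w$ | He loses 1 if |
|---|---|---|---|
| 2 | she gets 1 | she gets 20 | he chose $w$ and she guesses $\neg w$ |
| 3 | she gets 20 | she gets 1 | he chose $\neg w$ and she guesses $w$ |
| 4 | she gets 2 | she gets 1 | he chose $\neg w$ and she guesses $\neg w$ |

By consistency, her odds $o$ on $\neg w$ against $w$ are the same in all three rounds. Add up his payoffs over the rounds. The action $\neg w$ is penalized in round 3 if $o<20$ and in round 4 if $o>2$, so it earns at most $-1/2$. The action $w$ earns $1/2$ if $o<1/20$ and $-1/2$ if $o>1/20$. At $o=1/20$ she can mix so that it earns zero.

Thus Out is a sequential equilibrium outcome, supported by $o=1$. For this outcome $w$ is relevant and $\neg w$ is not. Forward induction then requires $o=0$, which makes $w$ profitable. The only forward induction outcome has player 1 choosing $w$ with probability one.

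The game encodes the formula consisting of the single clause $w$, and the relevant deviation is its solution. Section 6 extends this construction to arbitrary formulas.

## 5 A Path-Following Method with an NP Oracle to Compute Forward Induction Outcomes

### 5.1 The Class $\mathrm{PPAD}^{\mathrm{NP}}$

In END-OF-LINE, successor and predecessor circuits describe a directed graph on bit strings. All in-degrees and out-degrees are at most one, and the zero string is the start of a path. The task is to find another endpoint of a path. PPAD consists of the total search problems that reduce to this one in polynomial time [20].

The class $\mathrm{PPAD}^{\mathrm{NP}}$ is defined in the same way, except that the circuits may contain *SAT gates*. Such a gate outputs whether the formula encoded by its input is satisfiable. A reduction to this problem may also use an NP oracle to decode the solution. To remove those oracle calls, append to each nonzero vertex the string that the decoder would output, and isolate the vertices carrying a wrong suffix.

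We need two known facts.

**Fact 1** ([20]; [9, Proposition 2.2]). Suppose that an instance determines a map $G:[0,1]^d\to[0,1]^d$ that is $2^{\mathrm{poly}}$-Lipschitz and can be evaluated in polynomial time. Then finding a rational $y$ with $\|G(y)-y\|\le\delta$, for $\delta>0$ given in binary, reduces to END-OF-LINE. The reduction uses $G$ only as a subroutine, so it also holds with SAT gates on both sides.

**Fact 2.** Consider any finite system of rational weak linear inequalities in at most $\phi$ variables, each of encoding length at most $\phi$. There is a number $H=2^{\operatorname{poly}(\phi)}$ with the following property. If a point violates no inequality by more than $\eta<1/H$, then the system has a solution within $H\eta$ of that point.

To see this, clear denominators, which multiplies violations by at most $2^{\operatorname{poly}(\phi)}$. An infeasible system has a Farkas certificate of $0\le-1$ with at most $\phi+1$ integer multipliers, each at most $2^{\operatorname{poly}(\phi)}$. Small violations exclude such a certificate. The distance bound is the sensitivity theorem for linear systems [23, Theorem 10.5].

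### 5.2 The Method

Let FI-SEARCH be the following problem: given a two-player game, find a rational $x\in X$ such that $P_x$ satisfies forward induction.

**Theorem 3.** FI-SEARCH belongs to $\mathrm{PPAD}^{\mathrm{NP}}$. In particular, it always has a solution of polynomial encoding length.

*Proof.* Put
$$\rho=M(M+1)+1,\qquad \theta=2^{-p(|\Gamma|)},\qquad \delta=\theta^{2\rho+2},$$
where $p$ is a sufficiently large polynomial. In this proof, $O(\cdot)$ hides factors $2^{\operatorname{poly}(|\Gamma|)}$ that do not depend on $\theta$.

**Step 1. The map.** Triangulate $[0,1]^M$ by Kuhn's triangulation with mesh $\delta$. For a grid point $y$ and a sequence $q$, define the *rank* $r(q,y)$ as the largest $r\in\{1,\dots,\rho\}$ such that some pure plan $s$ satisfies
$$s(q)=1\quad\text{and}\quad\operatorname{dist}(y,K_s)\le\theta^r .$$
If there is no such $r$, the rank is zero.

By Theorem 2, an NP oracle finds the rank and the lexicographically first witness $(s(q,y),\pi(q,y))$. At rank zero, let $s(q,y)$ be a fixed pure plan that plays $q$. Regard each plan as a vector in $\mathbb R^M$ that vanishes on the opponent's coordinates, and define the tremble
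$$\tau(y)=\sum_q\theta^{\,2\rho+1-r(q,y)}\,s(q,y).$$
Extend $\tau$ linearly over each simplex.

Let $U$ be the linear map on $\mathbb R^M$ defined by $u_i(x_i,y_j)=\langle x_i,U_i(y)\rangle$, and put
$$G(y)=\operatorname{proj}_X\big(y+U(y+\tau(y))\big).$$
The Euclidean projection is computable exactly in polynomial time [16]. So $G$ is $2^{\mathrm{poly}}$-Lipschitz and is computable in polynomial time with the oracle. By Fact 1, finding $y'$ with $\|G(y')-y'\|\le\delta^2$ is in $\mathrm{PPAD}^{\mathrm{NP}}$. We now convert any such $y'$ into an exact solution.

**Step 2. Approximate best replies.** Write $y=G(y')$ and $\tau=\tau(y')$. The projection inequality gives
$$\langle U(y'+\tau),x-y\rangle\le\langle y-y',x-y\rangle\le M\delta^2\qquad(x\in X).$$
Hence $y_i$ is an $O(\delta^2)$-best reply to $y_j+\tau_j$.

Decompose $y_i$ into at most $M+1$ pure plans, and let $B_i$ be the set of those with weight at least $\delta$. Drop the others and renormalize to obtain $\bar y_i\in\operatorname{conv}B_i$. Then $\|\bar y-y'\|=O(\delta)$, and
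$$\text{every }s\in B_i\text{ is an }O(\delta)\text{-best reply to }\bar y_j+\tau_j. \tag{3}$$

**Step 3. A gap in the ranks.** Let $Y$ be the vertex set of a simplex containing $y'$. There are at most $M(M+1)$ ranks $r(q,\hat y)$ with $\hat y\in Y$. So some $r^*\in\{1,\dots,\rho\}$ is not among them.

Call $q$ *near* if $r(q,\hat y)>r^*$ for some $\hat y\in Y$, and *far* otherwise. Since $\theta^{r^*+1}+\delta\le\theta^{r^*}$, a near sequence has rank at least $r^*$ at every vertex in $Y$, and therefore rank above $r^*$. A far sequence has rank below $r^*$ at every vertex.

Let $E_j$ be the set of plans $s(q,\hat y)$ with $q\in Q_j$ near and $\hat y\in Y$. Split $\tau=\tau^{\rm near}+\tau^{\rm far}$ according to the summation index $q$. Then $\tau_j^{\rm near}\in\operatorname{cone}E_j$, and
$$\tau^{\rm near}(q)\ge\theta^{2\rho-r^*}\ \text{ for near }q,\qquad \|\tau^{\rm far}\|=O(\theta^{2\rho+2-r^*}), \tag{4}$$
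$$\tau(q)\ge\theta^{2\rho+1}\ \text{ for all }q,\qquad \|\tau\|=O(\theta^{\rho+1}). \tag{5}$$

**Step 4. Three linear systems.** Let $C_j$ be the set of $w\in\operatorname{cone}X_j$ such that $u_i(s',w)\le u_i(s,w)$ for all $s\in B_i$ and all pure plans $s'$. Consider the following systems, each imposed for $j=1,2$.

(a) $x_j^*\in C_j\cap\operatorname{conv}B_j$, and $x^*$ extends to a solution of $\Pi(s(q,\hat y),\pi(q,\hat y))$ for every near $q$ and every $\hat y\in Y$.

(b) $w_j\in C_j\cap\operatorname{cone}(B_j\cup E_j)$, and $w_j(q)\ge1$ for every near $q\in Q_j$.

(c) $w_j'\in C_j$, and $w'_j(q)\ge1$ for every $q\in Q_j$.

Treat the convex and conic weights as variables, and give each system $\Pi$ its own auxiliary variables. The number of variables and the length of each inequality are then polynomial in $|\Gamma|$, independently of $\theta$. By (3)–(5), each system has an approximate solution:

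- For (a), the point $\bar y$, together with the auxiliary variables of the witnesses, has violations $O(\theta^{r^*+1})$.
- For (b), the point $(\bar y+\tau^{\rm near})/\theta^{2\rho-r^*}$ has violations $O(\theta^2)$.
- For (c), the point $(\bar y+\tau)/\theta^{2\rho+1}$ has violations $O(\theta)$.

By Fact 2, all three systems have exact solutions when $p$ is large enough. Moreover, (a) has a solution within $O(\theta^{r^*+1})$ of $\bar y$, and hence one with
$$\|x^*-\hat y\|\le\theta^{r^*}\qquad(\hat y\in Y). \tag{6}$$
We find a rational solution $x^*$ of (a) and (6) by linear programming, separating the best-reply inequalities by backward induction. This $x^*$ is the output.

**Step 5. Forward induction.** Form a list for player $j$ from $x^*_j$ followed by the normalizations of $w_j$ and $w_j'$. Omit $w_j$ if it is zero, and pad by repetition. Realize $x_j^*$ by a mixture over $B_j$, and realize $w_j$ by a mixture over $B_j\cup E_j$. This is a list because $w'_j$ allows every information set of $i$.

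Every $s\in B_i$ is a best reply to each entry of the list. By (BR), it is a sequential best reply to the generated beliefs. The generated assessment is therefore a WSRE with outcome $P=P_{x^*}$, and the members of $B_1\cup B_2$ are relevant for $P$. By (a) and Theorem 2, so are the members of $E_1\cup E_2$.

Now let $I$ be a relevant information set of $i$. There are $h\in I$ and a relevant pure plan $s$ of $j$ with $s(q)=1$, where $q=q_j(h)$. Then $x^*\in K_s$, so (6) gives $r(q,\hat y)\ge r^*$. Thus $q$ is near, and $w_j$ allows $I$. The belief at $I$ consequently comes from $x_j^*$ or $w_j$, and it is supported on relevant strategies. ∎

## 6 Hardness of Computing and Recognizing Forward Induction Outcomes

A *randomized reduction* takes an instance and an integer $t$, and it runs in time polynomial in the instance size and $t$. With probability at least $1-2^{-t}$, it outputs an instance all of whose solutions decode, in polynomial time, to solutions of the original instance. For decision problems, it outputs with this probability an instance with the same answer.

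### 6.1 Network Games

A *network* is a finite set of *units*, each owned by one player. The *inputs* of a unit are units owned by the other player, and cycles are permitted. There are two kinds of units.

A *threshold unit* $g$ has actions 0 and 1. It carries an affine function $A_g$ of its inputs.

A *search unit* $g$ is owned by player 1. It carries a formula $\psi$ in conjunctive normal form, whose variables are its inputs and $n\ge1$ variables of its own. Its actions are Out and the members of the set $V$ of its $2n$ own literals. Each clause $C$ consists of a set $V_C$ of one to three own literals and at most one input literal. For every own variable $w$, the formula contains the clause $w\vee\neg w$.

Given input values $b$, a clause is *active* if it contains no true input literal. A *solution* of $\psi(b)$ is a set $T\subseteq V$ with $|T|\le n$ that meets $V_C$ for every active clause $C$. Because of the clauses $w\vee\neg w$, the solutions are exactly the satisfying assignments.

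A unit is *on* if it plays 1 or a literal. In the game associated with a network, chance draws one of $m$ equally likely rounds. At most one unit of each player moves in a round, with player 1 moving first. All nodes at which a given unit moves form one information set. The rounds are listed below, and payoffs not mentioned are zero.

**(R1)** For each unit $g$, there is a round in which it moves alone. If a threshold unit is on, its owner receives $21m$ times the constant term of $A_g$. If a search unit is on, player 1 receives $n-\frac12$.

**(R2)** For each threshold unit $g$ and each of its inputs $f$, there is a round in which both move. If both are on, the owner of $g$ receives $21m$ times the coefficient of $f$ in $A_g$.

**(R3)** For each search unit, each of its clauses $C$ and each $\ell\in V\setminus V_C$, there is a *clause test* $(\ell,C)$. The search unit moves, and so does the input appearing in $C$, if there is one. If the search unit plays an action in $\{\ell\}\cup V_C$ and the clause is active, player 2 is told the round and guesses "$\ell$" or "other". A correct guess "$\ell$" pays her 1, and a correct guess "other" pays her 2. Player 1 loses $n$ if he played $\ell$ and she guesses "$\ell$".

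**(R4)** For each search unit and each ordered pair of distinct $\ell,\ell'\in V$, there is a *count test* $(\ell,\ell')$. The search unit moves. If it plays $\ell$ or $\ell'$, player 2 is told the round and guesses "$\ell$" or "other". A correct guess "$\ell$" pays her 1, and a correct guess "other" pays her 20. Player 1 loses 1 if he played $\ell$ and she guesses "other".

This game has perfect recall and size polynomial in that of the network. A *network game* is any game obtained from it by changing each terminal payoff by at most $1/(10m)$. Let $p_g$ be the probability that unit $g$ is on. By (R1), the outcome determines every $p_g$.

**Lemma 4.** In every WSRE of a network game, a threshold unit $g$ has $p_g=1$ if $A_g(p)\ge1$, and $p_g=0$ if $A_g(p)\le-1$.

*Proof.* Sum the owner's expected payoffs over the rounds. Rounds (R1) and (R2) favor action 1 by $21mA_g(p)$. The tests change this difference by at most $20m$, whatever guesses are used. The payoff perturbation changes it by at most $1/5$. ∎

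The next lemma is the central step.

**Lemma 5.** Consider a WSRE of a network game in which the inputs of a search unit $g$ take pure values $b$.

(i) If $\psi(b)$ has no solution, then $p_g=0$.

(ii) If $\psi(b)$ has exactly one solution and the outcome satisfies forward induction, then $p_g=1$.

*Proof.* Let the *gain* $\Delta(\ell)$ be player 1's expected payoff from $\ell$ minus that from Out, summed over the rounds in which $g$ moves. The perturbation affects it by at most $1/5$. Player 1 moves at most once in a play, and all his information sets have positive probability. So a pure strategy of his is a sequential best reply exactly when it chooses a best action at every unit.

Take a sequence witnessing consistency, and let $\beta^k(\ell)$ be the probability of $\ell$ at $g$ along it. Pass to a subsequence along which all the odds
$$o(\ell'|\ell)=\lim_k\beta^k(\ell')/\beta^k(\ell)\in[0,\infty]$$
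exist. Tests of inactive clauses do not occur. Every other test of $g$ is allowed by all of player 2's equilibrium strategies, so she guesses optimally there.

Let $o$ be her odds on "other" in such a test. Her advantage from guessing "other" is within $1/5$ of the increasing function $(ao-1)/(1+o)$, where $a=2$ in a clause test and $a=20$ in a count test. It follows that:

- In a clause test, she guesses "$\ell$" if $o\le1/3$ and "other" if $o\ge1$.
- In a count test, she guesses "$\ell$" if $o=0$ and "other" if $o\ge1/9$.

Put $T_\ell=\{\ell'\in V:o(\ell'|\ell)\ge1/9\}$, a set that contains $\ell$. The next two claims use only the optimality of her guesses.

**Claim A.** If $T_\ell$ is not a solution, then $\Delta(\ell)\le-3/10$. In all cases, $\Delta(\ell)\le7/10$.

If $T_\ell$ misses $V_C$ for an active clause $C$, the odds in the test $(\ell,C)$ are below $1/3$. Then $\ell$ loses $n$, and $\Delta(\ell)\le-\frac12+\frac15$. Otherwise $|T_\ell|\ge n$, with equality exactly when $T_\ell$ is a solution. The count tests cost at least $|T_\ell|-1$, so $\Delta(\ell)\le n-|T_\ell|+\frac7{10}$. This proves Claim A, and part (i) follows.

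**Claim B.** Let $T$ be a solution and let $\ell\in T$. If $o(\ell'|\ell)\ge1$ for all $\ell'\in T$ and $o(\ell'|\ell)=0$ for all $\ell'\notin T$, then $\Delta(\ell)\ge3/10$.

Under these hypotheses, $\ell$ loses nothing in the clause tests and exactly $n-1$ in the count tests. This proves Claim B.

For part (ii), the outcome determines $b$ and $p_g$. We may therefore assume that the WSRE is one that witnesses forward induction. Let $T$ be the unique solution, and let $\ell$ be a least likely member of $T$, so that $o(\ell'|\ell)\ge1$ for all $\ell'\in T$. It suffices to show that
$$o(\ell'|\ell)=0\qquad\text{for all }\ell'\in V\setminus T. \tag{7}$$
Claim B then makes Out suboptimal, which gives $p_g=1$.

Note first that $\ell'\notin T$ implies $T_{\ell'}\ne T$. By Claim A, such a literal has negative gain in every WSRE with the given outcome.

**Case (1).** Suppose that $p_g>0$. Some literal $\ell''$ has positive probability, and hence nonnegative gain. So $T_{\ell''}=T$, and every member of $T$ has positive probability. The literals outside $T$ have probability zero. This gives (7).

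**Case (2).** Suppose that $p_g=0$. No relevant strategy plays a literal outside $T$ at $g$. We show that each $\ell_0\in T$ is played by a relevant strategy.

Pass to behavioral strategies, and change only the trembles at $g$ and the guesses in its tests. By continuity, there are odds $o^*\in(0,1/9)$ at which player 2 is indifferent in the count test $(\ell_0,\neg\ell_0)$. For large $k$, use the trembles
$$\beta^k(\ell')=\begin{cases}k^{-1}&\text{if }\ell'\in T\setminus\{\ell_0\},\\ k^{-2}&\text{if }\ell'=\ell_0,\\ o^*k^{-2}&\text{if }\ell'=\neg\ell_0,\\ k^{-3}&\text{otherwise,}\end{cases} \tag{8}$$
with the remaining probability on Out. Let her guess "other" with probability $\alpha$ in that count test, and fix optimal guesses in the other tests of $g$.

Then $\Delta(\ell_0)$ is continuous in $\alpha$ and lies within $1/5$ of $\frac12-\alpha$. Choose $\alpha$ so that $\Delta(\ell_0)=0$. Every other literal $\ell'$ has $T_{\ell'}\ne T$, because either $\ell'\notin T$ or $\ell_0\notin T_{\ell'}$. By Claim A, its gain is negative. So Out and $\ell_0$ are both optimal at $g$.

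The tests of $g$ remain unreached, and no other unit of player 1 moves in them. Hence the outcome and the incentives at all other units are unchanged. The odds in the tests of other units are also unchanged. By Lemma 3, we have a WSRE with the same outcome in which $\ell_0$ is optimal. So $\ell_0$ is played by a relevant strategy.

Return to the original WSRE. Since $\ell$ is played by a relevant strategy, the information set of each count test $(\ell,\ell')$ is relevant. If $\ell'\notin T$, forward induction assigns probability zero to $\ell'$ there. This is (7). ∎

### 6.2 Computing a Forward Induction Outcome

We use two more known facts.

**Fact 3** (Rubinstein [22, Theorem 3 and its proof, arXiv numbering]). There are constants $\epsilon\in(0,1)$ and $L$ such that END-OF-LINE reduces to finding $p$ with $\|F(p)-p\|\le\epsilon$ for an $L$-Lipschitz map $F:[0,1]^d\to[0,1]^d$. The map is evaluated in polynomial time with the successor and predecessor circuits as subroutines, and an endpoint is read from the coordinates of $p$. The reduction therefore also holds with SAT gates.

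**Fact 4** (Valiant and Vazirani [25]). One can sample in polynomial time a system $h$ of affine equations over $\mathbb F_2$ in $a$ variables with the following property. For each nonempty $W\subseteq\{0,1\}^a$, exactly one member of $W$ satisfies $h$ with probability at least $1/(8a)$.

**Theorem 4.** FI-SEARCH is $\mathrm{PPAD}^{\mathrm{NP}}$-hard under randomized reductions. The reduction outputs a game $\Gamma$ with polynomially bounded payoffs and a number $\kappa\ge1/\operatorname{poly}(|\Gamma|)$. When it succeeds, a solution can be decoded from any rational vector within $\kappa$ of a forward induction outcome of any game whose tree and chance probabilities are those of $\Gamma$ and whose payoffs are within $\kappa$ of those of $\Gamma$.

*Proof.* Throughout, consider a WSRE of a network game whose outcome satisfies forward induction.

**Step 1. Simulating circuits on pure inputs.** By Lemma 4, threshold units with the functions
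$$2p_f-1,\qquad 1-2p_f,\qquad 2\textstyle\sum_fp_f-1$$
compute COPY, NOT and OR on pure values. Inserting copies lets us choose the owner of any wire.

Consider a SAT gate with input $b\in\{0,1\}^a$. It outputs 1 exactly when a set $W_b\subseteq\{0,1\}^a$ is nonempty, where a polynomial-size ordinary circuit tests whether $w\in W_b$. Draw $8a(a+t')$ independent systems $h$ as in Fact 4. The probability that some nonempty $W_b$ is isolated by none of them is at most
$$2^a e^{-(a+t')}\le2^{-t'}.$$
Choose $t'$ so that the total failure probability over all simulated gates is at most $2^{-t}$. Success depends only on the draws, and we assume it from now on.

For each drawn system $h$, build a search unit with inputs $b$. Its own variables are $w$, a copy of each bit of $b$, and one variable for each gate of a fan-in-two circuit testing "$w\in W_b$ and $w$ satisfies $h$". Its clauses state that the copies and gates are correct and that the circuit accepts. We add the required tautological clauses. The formula has the form specified in Section 6.1, and its solutions correspond bijectively to the members of $W_b$ satisfying $h$.

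Feed these search units into one OR unit of player 2, and suppose that $b$ is pure. If $W_b$ is empty, all the search units have value 0 by Lemma 5(i). Otherwise at least one has value 1 by Lemma 5(ii), and the OR unit has value 1 whatever the others do. Thus a circuit with SAT gates is simulated correctly whenever its inputs are pure.

**Step 2. Closing the loop.** Let $F$ be given by Fact 3. We use the sampling method of [4, 6]. Put $R=2d+1$ and $D=\lceil4(L+1)/\epsilon\rceil$.

Player 1 owns $d$ *coordinate units*, which are threshold units with values $p=(p_1,\dots,p_d)$. For $1\le i\le d$, $1\le k\le R$ and $1\le r\le D$, player 2 owns a threshold unit with function
$$A_{ikr}=3\big(RD\,p_i-(r-1)R-k\big).$$
For each $i$, at most one pair $(k,r)$ has $|A_{ikr}|<1$. Call $k$ *good* if $|A_{ikr}|\ge1$ for all $i$ and $r$. At least $d+1$ values of $k$ are good.

For good $k$, all these units take pure values. Let $x^k_i$ be $1/D$ times the number of indices $r$ whose unit is on. The unit $(i,k,r)$ compares $p_i$ with a number in $((r-1)/D,r/D]$, so $\|x^k-p\|\le1/D$.

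For each $k$, simulate a separate circuit that reads these units and outputs bits $\xi_1^k,\dots,\xi_d^k$, owned by player 2. The circuit outputs $\xi_i^k=1$ if $F_i(x^k)-x_i^k\ge\epsilon/4$, and $\xi_i^k=0$ if $F_i(x^k)-x_i^k\le-\epsilon/4$. Give coordinate unit $i$ the function
$$\sum_{k=1}^R(2\xi_i^k-1).$$

Suppose that $F_i(p)-p_i>\epsilon/2$. Every good $k$ then has
$$F_i(x^k)-x_i^k>\epsilon/2-(L+1)/D\ge\epsilon/4,$$
and so $\xi_i^k=1$. The function of coordinate unit $i$ is at least $(d+1)-d=1$. Lemma 4 gives $p_i=1$, which contradicts $F_i(p)\le1$. In the same way, $F_i(p)-p_i<-\epsilon/2$ gives $p_i=0$ and contradicts $F_i(p)\ge0$. Hence $\|F(p)-p\|\le\epsilon/2$.

**Step 3. Decoding.** Let $\Gamma$ be the unperturbed game of this network, and put $\kappa=\epsilon/(10m(L+1))$. Every game with payoffs within $\kappa$ of those of $\Gamma$ is a network game, so Steps 1 and 2 apply to it.

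By (R1), $p_i/m$ is the probability of a terminal history. A vector within $\kappa$ of the outcome thus gives a point $p'\in[0,1]^d$ with $\|p'-p\|\le m\kappa$. Then
$$\|F(p')-p'\|\le\epsilon/2+(L+1)m\kappa\le\epsilon,$$
and Fact 3 yields a solution. ∎

Theorems 3 and 4 together show that FI-SEARCH is $\mathrm{PPAD}^{\mathrm{NP}}$-complete under randomized reductions.

**Corollary 1.** If FI-SEARCH reduces in polynomial time to a total NP search problem, and in particular if it lies in PPAD, then the polynomial hierarchy collapses to its second level.

*Proof.* Computing whether a formula is satisfiable is a problem in $\mathrm{PPAD}^{\mathrm{NP}}$. A verifier applies Theorem 4 to it with public coins, and then applies the assumed reduction. A prover supplies a solution of the resulting NP search problem, which the verifier checks and decodes. A solution always exists, and with high probability over the coins every solution decodes to the correct answer. This is an Arthur–Merlin protocol for unsatisfiability. Thus $\mathrm{coNP}\subseteq\mathrm{AM}$, which implies the collapse [2]. ∎

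Because Theorem 4 holds on a ball of payoffs, the hardness does not come from ties. Govindan and Wilson [13] prove that an outcome of a generic two-player game satisfies forward induction if every game with the same reduced normal form has a sequential equilibrium with an equivalent outcome. Theorem 4 therefore also applies to any procedure that perturbs the payoffs within $\kappa$ to generic ones and returns such an invariant outcome.

### 6.3 Recognizing a Forward Induction Outcome

**Theorem 5.** Given a two-player game and a rational $x\in X$, deciding whether $P_x$ satisfies forward induction belongs to $\mathrm P^{\mathrm{NP}}_{\parallel}$. It is hard for this class under randomized reductions.

*Proof.* **Membership.** Call a sequence relevant if some relevant pure plan plays it. By Theorem 2, relevance of a plan or of a sequence is an NP property. An information set is relevant exactly when it contains a history $h$ for which $q_1(h)$ and $q_2(h)$ are both relevant.

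For $0\le r\le M$, consider the following statement $\Phi_r$. There are a set $Q'$ of $r$ relevant sequences and a pair of lists, with at most $M+1$ pure plans in the support of each entry, such that:

- the lists generate a WSRE with outcome $P_x$;
- only relevant plans receive positive belief at any information set containing a history $h$ with $q_1(h),q_2(h)\in Q'$.

The statement $\Phi_r$ is an NP query. One guesses $Q'$, the supports, the relevance certificates and a sign vector as in Theorem 2. The supports determine which plans receive positive belief, and linear programming tests whether suitable positive weights exist.

If $r$ is the number of relevant sequences, then $Q'$ must be the set of all of them. In that case $\Phi_r$ is equivalent to forward induction. The bound on the supports is harmless, because Carathéodory's theorem shrinks the support of a list entry without changing its plan. We ask all the statements $\Phi_r$ and the relevance of all sequences in one round, and we return the answer for the correct $r$.

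**Hardness.** Let $\chi_1,\dots,\chi_{2k}$ be formulas such that the satisfiable ones form an initial segment. Deciding whether the number of satisfiable formulas is even is $\mathrm P^{\mathrm{NP}}_{\parallel}$-hard (Wagner [26]). The number is even exactly when, for every $i$, either $\chi_{2i-1}$ is unsatisfiable or $\chi_{2i}$ is satisfiable.

Apply Fact 4 repeatedly to each $\chi_{2i-1}$, and pair each resulting formula $\psi$ with $\varphi=\chi_{2i}$. Put all formulas in the form of Section 6.1, without inputs and preserving the number of solutions. With probability at least $1-2^{-t}$, the following hold.

- If the number is even, then in every pair either $\psi$ has no solution or $\varphi$ has a solution.
- If the number is odd, then in some pair $\psi$ has exactly one solution and $\varphi$ has none.

We may assume that $\psi$ and $\varphi$ have disjoint sets of $n_\psi$ and $n_\varphi\ge2$ variables. We may also assume that $\varphi$ contains a unit clause $e$ on a fresh variable.

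For each pair, give player 1 an information set whose actions are Out and the literals of both formulas. Include these rounds:

- all tests of $\psi$;
- the tests of $\varphi$ whose first entry is $e$;
- an extra count test $(\ell,e)$ for every literal $\ell$ of $\psi$;
- a round in which a literal of $\psi$ pays him $n_\psi-\frac12$, the literal $e$ pays $n_\varphi-\frac12$, and every other literal of $\varphi$ pays $-1$.

Chance draws uniformly from the rounds of all pairs. Let $P$ be the outcome in which Out is always played.

The pairs do not interact. A WSRE with outcome $P$ is obtained by choosing, for each pair, limiting odds and optimal guesses under which no literal has positive gain. Equal trembles provide one such choice. Call a literal relevant if it has zero gain under some such choice. A strategy of player 1 is relevant exactly when it plays Out or a relevant literal in every pair. With independent trembles, the belief in a test of one pair assigns Out to all other pairs. So forward induction can be checked pair by pair.

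Claim A applies to the literals of $\psi$ and to $e$, with $T_\ell$ taken within the literal's own formula. The extra count tests can only lower the gains.

**Case (1).** Suppose that $\varphi$ has a solution. Use the trembles (8) for this solution with $\ell_0=e$, and give each literal of $\psi$ probability $k^{-3}$. The mixing probability can be chosen so that $e$ has zero gain. Every literal $\ell$ of $\psi$ is penalized in $(\ell,e)$, so its gain is negative by Claim A. Hence $e$ is relevant.

Now give probability $k^{-1}$ to $e$, $k^{-2}$ to the other relevant literals, and $k^{-3}$ to the irrelevant ones. The literals of $\psi$ again have negative gain. So does $e$, because $T_e=\{e\}$ is not a solution. At every test allowed by a relevant literal, the belief is supported on relevant literals. The pair meets the forward induction requirement.

**Case (2).** Suppose that neither formula has a solution. By Claim A, no literal is relevant. So no test is relevant, and the pair meets the requirement.

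**Case (3).** Suppose that $\psi$ has exactly one solution $T$ and $\varphi$ has none. By Claim A, no literal outside $T$ is relevant. The trembles (8), with probability $k^{-3}$ on every literal of $\varphi$, show that every member of $T$ is relevant.

Let $\ell$ be a least likely member of $T$ in a WSRE witnessing forward induction. The count tests force $o(\ell'|\ell)=0$ for $\ell'=e$ and for every literal $\ell'$ of $\psi$ outside $T$. The extra test then costs nothing, and Claim B gives $\ell$ a positive gain. This contradicts the optimality of Out.

Thus, with probability at least $1-2^{-t}$, the outcome $P$ satisfies forward induction exactly when the number of satisfiable formulas is even. ∎

## 7 Conclusion

Forward induction outcomes in the sense of Govindan and Wilson exist in every finite game with perfect recall. For two players, computing one is $\mathrm{PPAD}^{\mathrm{NP}}$-complete and recognizing one is $\mathrm P^{\mathrm{NP}}_{\parallel}$-complete, both under randomized reductions. Unless the polynomial hierarchy collapses, there is therefore no END-OF-LINE method with polynomial-time steps in which every endpoint other than the start yields a forward induction outcome. This does not exclude methods whose correctness depends on following the particular path from the start.

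Two questions remain open. The first is whether the reductions can be made deterministic. They use randomness only to isolate solutions for Lemma 5. The second is the exact complexity with three or more players, where the lower bounds persist but the sets $K_s$ need not be unions of polyhedra.
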